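\documentclass[journal]{IEEEtran}

\usepackage{mathtools}
\usepackage{amssymb,dsfont}
\usepackage[compress]{cite}
\usepackage[standard]{ntheorem}

\newcommand\ALPHABET{\mathds}
\newcommand\VEC{\mathbf}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\IND{\mathds{1}}
\newcommand\reals{\mathds{R}}
\newcommand\DEFINED{\coloneqq}

\begin{document}

\title{A sufficient condition for monotone strategies to be learnable
with square-root regret on any state space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov decision process (MDP) with $m$ actions, horizon $T$, and unknown
dynamics and costs is operated for $K$ episodes. It is shown that a regret of
$\mathrm{poly}(m,T)\sqrt K$, up to logarithms, is achievable in polynomial time
under one structural condition: whatever prices are attached to the actions,
some optimal strategy is monotone in an observed score of the state. The
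classical conditions for monotone strategies, and those for even and
quasi-convex strategies, imply this condition. The state space is arbitrary,
and no simulator, smoothness, or parametric form is assumed. The proof has three
steps. The cost of a threshold strategy is expressed as a convex function of
its action marginals, prescribed marginals are implemented with small
cumulative error, and the convex function is minimized with small regret. The
rate $\sqrt K$ is optimal. Moreover, the reference to prices cannot be omitted:
if the value function and optimal strategy are only known to be even and
quasi-convex, the coefficient of $\sqrt K$ must be exponential in $T$. The
results are applied to power allocation in remote estimation and to admission
control.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many results of Markov decision theory assert that an optimal strategy is
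described by a few thresholds. The standard route to such a result is through
stochastic monotonicity and submodularity~\cite{Serfozo,Puterman}. Chakravorty
and Mahajan~\cite{CM} adapted this route to symmetric models and obtained
conditions for an optimal strategy to be even and quasi-convex. One reason that
they give for seeking such a structure is that it should make the optimal
strategy easier to find.

These conditions are qualitative, so they can be checked without knowing the
model. Consider, for instance, a sensor that chooses the power with which to
report to a remote estimator. If the noise of the source is symmetric and
unimodal, and if more power makes reception more likely, then the optimal power
increases with the magnitude of the estimation error~\cite{CM}. The thresholds,
however, depend on the noise density and on the channel. When these are
unknown, the thresholds have to be learned while the system operates. How much
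does the structure help?

Existing results give only partial answers. Stochastic approximation over
thresholds is studied in~\cite{CSM,Roy}, with asymptotic guarantees. Regret
bounds for finite models grow with the number of states~\cite{Azar} or with the
number of structured strategies~\cite{Prabu}. For continuous states,
discretization requires Lipschitz or H\"older assumptions and gives regret of
order $K^{2/3}$ or worse~\cite{Ortner,Sinclair}. Generic search in a class of
strategies does not depend on the state space, but its cost is exponential in
the horizon~\cite{KMN,Jia}. Square-root regret is known for specific models,
including lost-sales inventories~\cite{AJ}, birth and death
queues~\cite{Anselmi}, and stopping problems with independent
observations~\cite{Gatmiry}. It is also known when the data from a few
strategies suffice to evaluate all the others~\cite{Zhang}. For finite ordered
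models with unobserved states, \cite{Zhuo} gives a square-root bound that is
exponential in the number of states per stage.

In this paper, we show that the classical conditions alone give square-root
regret, with a coefficient that is polynomial in the horizon and independent of
the state space. To our knowledge, this was not known even for two actions. Our
starting point is an observation in~\cite{CM}: the structure of the optimal
power allocation does not depend on what the power levels cost. This
insensitivity to prices turns out to be the only property that is needed.

\subsection{Model and problem formulation}

Consider an MDP with a standard Borel state space $\ALPHABET X$, action space
$\ALPHABET U=\{1,\dots,m\}$, and horizon $T$, where $m,T\ge2$. The initial state
has law $\mu$. For $t<T$, action $u$ in state $x$ costs $c_t(x,u)$, and the next
state has law $p_t(\cdot|x;u)$. The terminal cost is $c_T(x)$. The costs are
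measurable and are scaled so that
\begin{equation}\label{eq:scale}
  c_t\ge 0,\qquad \sum_{t=1}^T \sup c_t\le 1 .
\end{equation}
A strategy $\VEC g$, which may be randomized and history dependent, has cost
\[
  J(\VEC g)\DEFINED\EXP^{\VEC g}\Big[\sum_{t=1}^{T-1}c_t(X_t,U_t)+c_T(X_T)\Big].
\]
Let $J^*$ be the minimum of $J$ over all strategies.

A measurable function $\sigma\colon\ALPHABET X\to\reals$, called the
\emph{score}, is given. We call $f\colon\ALPHABET X\to\reals$ \emph{monotone} if
$\sigma(x)\le\sigma(x')$ implies $f(x)\le f(x')$. On the real line, the score
$\sigma(x)=x$ gives the increasing functions, and the score $\sigma(x)=|x|$
gives the even and quasi-convex functions.\footnote{``Increasing'' is always
meant in the weak sense. No argument below changes if $\ALPHABET X$ and $\sigma$
depend on time.}

The learner does not know $\mu$, $p_t$, or $c_t$. It operates the system for $K$
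episodes, each of which starts afresh from $\mu$, and it chooses the strategy
$\VEC g^k$ for episode $k$ on the basis of the earlier episodes. During an
episode it observes the scores $\sigma(X_t)$. At the end it observes one number
$Y\in[0,1]$, whose conditional mean given the trajectory and the past is the
total cost of the episode. The \emph{regret} is
\[
  R_K\DEFINED\sum_{k=1}^K\big[J(\VEC g^k)-J^*\big].
\]

A \emph{price} is a real array $\lambda=(\lambda_t(u))_{t<T,\,u\in\ALPHABET U}$.
The \emph{priced MDP} has per-step costs $c_t(x,u)+\lambda_t(u)$. Its dynamic
program is given by $V^\lambda_T=c_T$ and
\begin{align}
  Q^\lambda_t(x,u)&=c_t(x,u)+\int V^\lambda_{t+1}(y)\,p_t(dy|x;u),\notag\\
  V^\lambda_t(x)&=\min_{u\in\ALPHABET U}\big[Q^\lambda_t(x,u)+\lambda_t(u)\big].
  \label{eq:V}
\end{align}
Observe that $Q_t^\lambda$ involves only the prices after time $t$.

\subsection{Main result}

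We use the following condition.
\begin{enumerate}
  \item[(P)] For every price $\lambda$ and every $t<T$, there is a monotone map
    $\ALPHABET X\to\ALPHABET U$ that attains the minimum in~\eqref{eq:V} at
    every state.
\end{enumerate}

\begin{theorem}\label{thm:main}
  Let $\delta\in(0,1)$, and define
  \[
    d\DEFINED(m-1)(T-1),\qquad L\DEFINED\ln(8dK/\delta).
  \]
  There is a learning algorithm, whose only inputs are $m$, $T$, $K$, and
  $\delta$, such that in every MDP that satisfies \textup{(P)}, with probability
  at least $1-\delta$,
  \begin{equation}\label{eq:main}
    R_K\le C\,d^{7}\,T\,L^{6}\sqrt K ,
  \end{equation}
  where $C$ is an absolute constant. The algorithm uses a number of real
  arithmetic operations that is polynomial in $m$, $T$, $K$, and $L$.
\end{theorem}

To relate (P) to the classical conditions, define
\[
  S_t(y|x;u)\DEFINED\PR(\sigma(X_{t+1})>y\mid X_t=x,\,U_t=u).
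\]

\begin{proposition}\label{prop:classical}
  Condition \textup{(P)} holds if, for all $t<T$, $y\in\reals$,
  $u\in\ALPHABET U$, and $i<m$:
  \begin{enumerate}
    \item[\textup{(S1)}] $c_T$, $c_t(\cdot,u)$, and $S_t(y|\cdot\,;u)$ are
      monotone.
    \item[\textup{(S2)}] $c_t(\cdot,i)-c_t(\cdot,i+1)$ is monotone.
    \item[\textup{(S3)}] $S_t(y|\cdot\,;i)-S_t(y|\cdot\,;i+1)$ is monotone.
  \end{enumerate}
\end{proposition}

For $\sigma(x)=x$ these are the conditions of~\cite[Theorem~4.7.4]{Puterman},
written for costs. For $\sigma(x)=|x|$ they follow from conditions (C1)--(C5)
of~\cite[Theorem~1]{CM}, with (S3) playing the role of (C5). The proof is the
standard one and is recalled in Appendix~\ref{app:classical}. Condition (P) is
strictly weaker than (S1)--(S3); see Sec.~\ref{sec:examples}.

The second result shows that the rate in~\eqref{eq:main} is optimal, and that it
is not enough to know the structure at the true costs.

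\begin{theorem}\label{thm:lower}
  The following hold for every learning algorithm.
  \begin{enumerate}
    \item If $K\ge m$, then $\EXP R_K\ge\frac1{20}\sqrt{mK}$ in some MDP that
      satisfies \textup{(S1)--(S3)}.
    \item If $K\ge m^{3(T-1)}$, then
      \[
        \EXP R_K\ge\tfrac1{20}\sqrt{m^{T-1}K}
      \]
      in some MDP on $\mathbb Z$ that satisfies \textup{(S1)} and \textup{(S2)}
      with $\sigma(x)=|x|$, whose value functions are even and quasi-convex, and
      which has an even and quasi-convex strategy that is optimal at every
      state and time.
  \end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} is organized as follows. In
Sec.~\ref{sec:convex} we describe a threshold strategy by the probabilities with
which it uses each action at each time. Under (P), the cost is a convex function
of these $d$ numbers. The thresholds that produce given probabilities depend on
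the unknown model, and in Sec.~\ref{sec:implement} we show how to learn them
with small cumulative error. In Sec.~\ref{sec:search} we minimize the convex
function while spending few episodes at poor points. Theorem~\ref{thm:lower} is
proved in Appendix~\ref{app:lower}. Throughout, $O(\cdot)$ hides only absolute
constants.

\section{Threshold strategies and a convex representation}\label{sec:convex}

\subsection{Action marginals}

The score may have atoms, so we break ties at random. Let $\xi_t$ be uniform on
$[0,1]$, drawn independently by the learner, and let $Z_t=(\sigma(X_t),\xi_t)$.
We order $\reals\times[0,1]$ lexicographically and denote the order by
$\preceq$.

\begin{definition}[Threshold strategy]
  A \emph{threshold strategy} has the form $U_t=g_t(Z_t)$, where each
  \emph{rule} $g_t\colon\reals\times[0,1]\to\ALPHABET U$ is increasing.
\end{definition}

\begin{definition}[Marginals]
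  The \emph{marginals} of a strategy $\VEC g$ are
  $a_{t,i}(\VEC g)=\PR^{\VEC g}(U_t\le i)$, for $t<T$ and $i<m$. The vector
  $a(\VEC g)$ lies in the polytope
  \[
    \mathcal A\DEFINED\{a\in\reals^d:
    0\le a_{t,1}\le\dots\le a_{t,m-1}\le1\ \ \forall t\}.
  \]
\end{definition}

Under a threshold strategy, the law of $Z_t$ is determined by
$g_1,\dots,g_{t-1}$. Let $H_t(z)=\PR(Z_t\preceq z)$, that is,
\[
  H_t(s,\xi)=\PR(\sigma(X_t)<s)+\xi\,\PR(\sigma(X_t)=s).
\]
Then $H_t$ is increasing and $H_t(Z_t)$ is uniform on
$[0,1]$~\cite{Ruschendorf}. Given $a\in\mathcal A$, define successively
$g_t(z)=1+\#\{i:a_{t,i}<H_t(z)\}$. Then $U_t\le i$ exactly when
$H_t(Z_t)\le a_{t,i}$. This proves the following.

\begin{lemma}\label{lem:onto}
  Every $a\in\mathcal A$ is the vector of marginals of some threshold strategy.
\end{lemma}

\subsection{Every threshold strategy is optimal for some price}

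For $i<m$, define
\begin{align*}
  D^\lambda_{t,i}(x)&=Q^\lambda_t(x,i)-Q^\lambda_t(x,i+1),\\
  \pi_{t,i}&=\lambda_t(i+1)-\lambda_t(i).
\end{align*}
In~\eqref{eq:V}, action $i$ is at least as good as action $i+1$ if and only if
$D^\lambda_{t,i}(x)\le\pi_{t,i}$. Adding a constant to $\lambda_t$ does not affect
any decision, so we take $\lambda_t(m)=0$ and identify $\lambda$ with
$\pi\in\reals^d$. Since $\lambda_t(u)=-\sum_{i\ge u}\pi_{t,i}$, the cost of a
strategy $\VEC g$ in the priced MDP is
\begin{equation}\label{eq:priced}
  J(\VEC g)-\langle\pi,a(\VEC g)\rangle .
\end{equation}

\begin{lemma}\label{lem:D}
  For every price, $|D^\lambda_{t,i}|\le1$. Under \textup{(P)}, every
  $D^\lambda_{t,i}$ is monotone.
\end{lemma}

\begin{proof}
  Backward induction gives
  \[
    0\le Q^\lambda_t(x,u)-\sum_{s=t+1}^{T-1}\min_v\lambda_s(v)
    \le\sum_{s=t}^T\sup c_s .
  \]
  With~\eqref{eq:scale}, this proves the first statement.

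  Suppose that $\sigma(x)\le\sigma(x')$ but
  $D^\lambda_{t,i}(x)>D^\lambda_{t,i}(x')$. Change the price at time $t$ only,
  which leaves $Q^\lambda_t$ as it is. Take $\pi_{t,j}=-2$ for $j<i$, take
  $\pi_{t,j}=2$ for $j>i$, and take $\pi_{t,i}$ strictly between
  $D^\lambda_{t,i}(x')$ and $D^\lambda_{t,i}(x)$. The unique minimizer
  in~\eqref{eq:V} is then $i+1$ at $x$ and $i$ at $x'$, which contradicts (P).
\end{proof}

\begin{proposition}\label{prop:convex}
  Under \textup{(P)}, there is a convex function $F\colon\mathcal A\to[0,1]$
  such that:
  \begin{enumerate}
    \item $J(\VEC g)=F(a(\VEC g))$ for every threshold strategy;
    \item $J(\VEC g)\ge F(a(\VEC g))$ for every strategy;
    \item $|F(a)-F(a')|\le\|a-a'\|_1$ for all $a,a'\in\mathcal A$.
  \end{enumerate}
  In particular, $J^*=\min_{\mathcal A}F$.
\end{proposition}

\begin{proof}
  Fix a threshold strategy $\VEC g$. We construct, backward in time, a price for
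  which it is optimal. Suppose that the prices after time $t$ have been chosen,
  so that $D^\lambda_{t,i}$ is determined. Let
  \begin{align*}
    A_i&=\{x: g_t(\sigma(x),\xi)\le i\text{ for some }\xi\},\\
    A_i'&=\{x: g_t(\sigma(x),\xi)> i\text{ for some }\xi\}.
  \end{align*}
  If $x\in A_i$ and $x'\in A'_i$, then $\sigma(x)\le\sigma(x')$. By
  Lemma~\ref{lem:D}, we can choose $\pi_{t,i}\in[-1,1]$ such that
  $D^\lambda_{t,i}\le\pi_{t,i}$ on $A_i$ and $D^\lambda_{t,i}\ge\pi_{t,i}$ on
  $A'_i$.

  Let $u=g_t(\sigma(x),\xi)$. For $i\ge u$ we have $x\in A_i$, so action $i$ is
  at least as good as $i+1$. For $i<u$ we have $x\in A_i'$, so action $i+1$ is
  at least as good as $i$. Hence $u$ attains the minimum in~\eqref{eq:V}.

  It follows that $\VEC g$ is optimal in the priced MDP. By~\eqref{eq:priced},
  every strategy $\VEC g'$ satisfies
  \begin{equation}\label{eq:support}
    J(\VEC g')\ge J(\VEC g)+\langle\pi,a(\VEC g')-a(\VEC g)\rangle .
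  \end{equation}
  Thus $\VEC g$ has the least cost among the strategies with its marginals.
  Together with Lemma~\ref{lem:onto}, this shows that 1) defines a function $F$
  on all of $\mathcal A$, and that 2) holds. By~\eqref{eq:support}, $F$ has at
  every point a supporting affine function with slope in $[-1,1]^d$. Hence $F$
  is convex and satisfies~3).
\end{proof}

\begin{remark}
  The idea of making a given threshold rule optimal by time-dependent payments
  is due to Kruse and Strack~\cite{KS15,KS19}, who developed it for optimal
  stopping. For two actions and one discounted resource, the relation between
  threshold strategies and the boundary of the achievable region is studied
  in~\cite{NinoMora}. Here prices are used only in the analysis; the algorithm
  never estimates them.
\end{remark}

We assume (P) in Sections~\ref{sec:implement} and~\ref{sec:search}, and we write
$\Delta(a)\DEFINED F(a)-J^*$.

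\section{Implementing prescribed marginals}\label{sec:implement}

The learner cannot simply play a point $a\in\mathcal A$, because the functions
$H_t$ are unknown. Estimating them to accuracy $\eta$ takes about $\eta^{-2}$
episodes. For square-root regret, these episodes must themselves be almost as
good as $a$. The difficulty is that a correction of $g_t$ changes the law of all
later states, and we have no regularity with which to control the later rules.
We therefore relearn all later rules after each correction, and choose the
schedule so that this is affordable.

\subsection{Fitting one rule}

A \emph{batch} is a set of consecutive episodes that use the same threshold
strategy. Fix $a\in\mathcal A$ and a time $t$. Let
$Z^{(1)}\preceq\dots\preceq Z^{(n)}$ be the values of $Z_t$ in a batch of size
$n$. To \emph{fit} $g_t$ means to replace it by
\[
  g_t(z)=1+\#\{i:Z^{(k_i)}\prec z\},\quad
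  k_i=\max\{1,\lceil na_{t,i}\rceil\}.
\]
As long as $g_1,\dots,g_{t-1}$ are the rules used in the batch, the new marginals
are $a_{t,i}(\VEC g)=H_t(Z^{(k_i)})$. We call the fit \emph{accurate} if
\begin{equation}\label{eq:fit}
  |H_t(Z^{(k_i)})-a_{t,i}|\le2\sqrt{L/n}\quad\text{for all }i<m.
\end{equation}
We call the average of $Y$ over a batch \emph{accurate} if it is within
$\sqrt{L/n}$ of the cost of the strategy used in the batch.

\begin{lemma}\label{lem:accurate}
  Conditionally on everything before the batch, a given fit or average is
  accurate with probability at least $1-2e^{-2L}$.
\end{lemma}

\begin{proof}
  The numbers $H_t(Z^{(k)})$ are the order statistics of $n$ independent uniform
  variables. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, their
  empirical distribution function is uniformly within $s$ of the identity with
  probability at least $1-2e^{-2ns^2}$. For $s=\sqrt{L/n}$, this gives
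  $|H_t(Z^{(k)})-k/n|\le s$ for all $k$. Since $|k_i/n-a_{t,i}|\le1/n\le s$, we
  get~\eqref{eq:fit}. The statement about averages is the Azuma--Hoeffding
  inequality.
\end{proof}

Until the proof of Theorem~\ref{thm:main}, we assume that all fits and averages
are accurate. The arguments are then deterministic.

\subsection{A nested schedule}

For $a\in\mathcal A$ and $\eta\in(0,1]$, let
\[
  N=\frac{25d^2T^2L}{\eta^2},\qquad\rho=(2T)^2,\qquad
  r=\lfloor\log_\rho N\rfloor .
\]
For $0\le j\le r$, let $n_j=\lceil N\rho^{-j}\rceil$. Then
$N\rho^{-j}\le n_j\le2N\rho^{-j}$. Define a recursive procedure
$\textsc{Run}(t,j)$ as follows.
\begin{itemize}
  \item If $t=T$, play the current rules $(g_1,\dots,g_{T-1})$ for $n_j$
    episodes. We call this a batch of \emph{depth} $j$.
  \item If $t<T$, do the following for $j_t=r,r-1,\dots,j$.
    \begin{enumerate}
      \item If $j_t=r$, set $g_t\equiv1$. Otherwise, fit $g_t$ from the most
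        recent batch.
      \item Call $\textsc{Run}(t+1,j_t)$.
    \end{enumerate}
\end{itemize}
The procedure $\textsc{Eval}(a,\eta)$ calls $\textsc{Run}(1,0)$. It returns the
strategy of the last batch and the average $\hat F$ of $Y$ over that batch. Note
that each batch is used for exactly one fit or one average, and that this use is
determined before the batch starts.

\begin{proposition}\label{prop:eval}
  Let $\Gamma=100d^2T^2L$. The output $(\VEC g,\hat F)$ of
  $\textsc{Eval}(a,\eta)$ satisfies
  \[
    \|a(\VEC g)-a\|_1\le\eta,\qquad|\hat F-F(a)|\le\eta .
  \]
  The regret incurred during the call is at most
  \begin{equation}\label{eq:evalregret}
    \Gamma\,\big(\Delta(a)+\eta\big)/\eta^2 .
  \end{equation}
\end{proposition}

\begin{proof}
  Label each batch by the current values of the loop variables. The labels are
  the sequences $0\le j_1\le\dots\le j_{T-1}\le r$, and the depth is $j_{T-1}$.
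  The number of batches of depth $j$ is therefore
  $\binom{j+T-2}{j}$. This is the number of multisets of size $j$ from $T-1$
  symbols, so it is at most $T^j$.

  We claim that the strategy $\VEC g$ of a batch of depth $j$ satisfies
  \begin{equation}\label{eq:depth}
    \|a(\VEC g)-a\|_1\le2d\sqrt{L\rho^{j+1}/N}=\tfrac45\,\eta\,(2T)^j .
  \end{equation}
  If $j=r$, this holds because $\rho^{r+1}>N$ and the left side is at most $d$.
  Let $j<r$ and fix $t$. Then $j_t\le j<r$, so $g_t$ was fitted from the last
  batch of the call $\textsc{Run}(t+1,j_t+1)$. That batch had size
  $n_{j_t+1}\ge N\rho^{-j-1}$, and the rules $g_1,\dots,g_{t-1}$ have not changed
  since. Summing~\eqref{eq:fit} over $t$ and $i$ gives~\eqref{eq:depth}.

  The last batch has depth $0$. By~\eqref{eq:depth} and
  Proposition~\ref{prop:convex}, its marginals are within $4\eta/5$ of $a$ and
  its cost is within $4\eta/5$ of $F(a)$. The average $\hat F$ is within
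  $\sqrt{L/N}\le\eta/5$ of that cost. This proves the first two statements.

  In the same way, an episode of depth $j$ has regret at most
  $\Delta(a)+\eta(2T)^j$. The total regret is at most
  \begin{multline*}
    \sum_{j=0}^r T^j\cdot2N(2T)^{-2j}\big[\Delta(a)+\eta(2T)^j\big]\\
    \le2N\sum_{j\ge0}\big[(4T)^{-j}\Delta(a)+2^{-j}\eta\big]
    \le4N\big(\Delta(a)+\eta\big),
  \end{multline*}
  which is~\eqref{eq:evalregret}.
\end{proof}

\begin{remark}
  The large ratio $\rho$ matters. The errors are summed with the weights
  $\binom{j+T-2}{j}\rho^{-j/2}$, whose total over $j\ge0$ is
  $(1-\rho^{-1/2})^{-(T-1)}$. With the usual doubling of batch sizes, this total
  would be exponential in $T$.
\end{remark}

\section{Minimization over the marginals}\label{sec:search}

We now minimize $F$ by means of $\textsc{Eval}$. Its errors are biased, so
results on convex bandits with zero-mean noise cannot be quoted directly. We
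follow the general plan of Agarwal et al.~\cite{Agarwal}, in which a
cutting-plane method evaluates each point only as precisely as its suboptimality
requires. The cuts are the shallow cuts of Yudin and Nemirovski
(see~\cite{GLS}). We find them by a local search and give all the details.

The basic step decides whether $J^*$ is roughly above or below a level $v$. In
the first three subsections, fix $v\in[0,1]$ and $\varepsilon$ such that
\begin{equation}\label{eq:pre}
  |J^*-v|\le2\varepsilon,\qquad K^{-1/2}\le\varepsilon\le\tfrac14 .
\end{equation}
Define
\begin{align*}
  f(a)&=\max\{F(a)-v,\ \varepsilon/4\},\\
  \mathcal C&=\{a\in\mathcal A:F(a)\le v\}.
\end{align*}
The function $f$ is convex, and by~\eqref{eq:pre},
\begin{equation}\label{eq:f}
  e^{-L}\le\varepsilon/4\le f\le1,\qquad\Delta\le f+2\varepsilon\le9f .
\end{equation}
We use the constants
\[
  \kappa=16d^2L,\quad h=\frac1{64\sqrt d\,\kappa L},\quad
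  \gamma=\kappa h^2=\frac{1}{2^{16}d^3L^3}.
\]

\subsection{Estimates with small relative error}

To \emph{query} a point $a\in\mathcal A$, call $\textsc{Eval}(a,\eta)$ for
$\eta=1,\frac12,\frac14,\dots$. After each call, set
$\hat f(a)=\max\{\hat F-v,\varepsilon/4\}$, and stop if
$\eta\le\gamma\hat f(a)/2$.

\begin{lemma}\label{lem:query}
  The result of a query satisfies $|\ln\hat f(a)-\ln f(a)|\le\gamma$. The regret
  incurred is $O(\Gamma/(\gamma^2\varepsilon))$, uniformly in $a$.
\end{lemma}

\begin{proof}
  After each call, $|\hat f(a)-f(a)|\le\eta$. At termination,
  $f(a)/\hat f(a)$ is therefore within $\gamma/2$ of $1$, which gives the first
  statement.

  If $\eta\le\gamma f(a)/4$, then $\hat f(a)\ge f(a)/2$ and the query stops. Thus
  every call has $\eta>\gamma f(a)/8$. By~\eqref{eq:evalregret}
  and~\eqref{eq:f}, the regret is at most
  \[
    \Gamma\sum_\eta\Big[\frac{9f(a)}{\eta^2}+\frac1\eta\Big]
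    =O\Big(\frac{\Gamma}{\gamma^2f(a)}\Big),
  \]
  and $f(a)\ge\varepsilon/4$.
\end{proof}

\subsection{Finding a cut}

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ its closed unit ball, and
$e_1,\dots,e_d$ the standard basis of $\reals^d$.

\begin{lemma}\label{lem:cut}
  Let $\phi$ be an affine bijection of $\reals^d$ with
  $\mathcal C\subset\phi(\mathbb B)$. With $O(dL/\gamma)$ queries, one can find
  either a point $a\in\mathcal A$ with $F(a)\le v+\varepsilon$, or a unit vector
  $w$ such that
  \begin{equation}\label{eq:cut}
    \langle w,y\rangle\le\frac1{2d}\quad\text{whenever }\phi(y)\in\mathcal C.
  \end{equation}
\end{lemma}

\begin{proof}
  Suppose first that $\phi(\frac1{2d}\mathbb B)\not\subset\mathcal A$. Then one
  of the inequalities that define $\mathcal A$, written in terms of $y$, has the
  form $\langle w,y\rangle\le b$ with $\|w\|=1$ and $b<1/(2d)$. This gives
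  \eqref{eq:cut} without any query.

  Now let $\phi(\frac1{2d}\mathbb B)\subset\mathcal A$. We write $f(z)$ for
  $f(\phi(z))$, and similarly for $\hat f$. Query $z=0$. If
  $\hat f(0)\le3\varepsilon/4$, then $f(0)\le\varepsilon$ by
  Lemma~\ref{lem:query}, and we return $a=\phi(0)$. Otherwise
  $f(0)\ge\varepsilon/2$, and we continue in three steps.

  \emph{1) Local search.} Define
  \[
    \psi(z)=\ln f(z)-\kappa\|z\|^2,
  \]
  and define $\hat\psi$ in the same way from $\hat f$. Start at $z=0$. Query the
  $2d$ neighbors $z\pm he_i$. If one of them has
  $\hat\psi\ge\hat\psi(z)+3\gamma$, move to it and repeat. Otherwise stop.

  Each move increases $\psi$ by at least $\gamma$. By~\eqref{eq:f},
  $\psi(0)\ge-L$ and $\psi(z)\le-\kappa\|z\|^2$. Hence there are at most
  $L/\gamma$ moves, and every point visited satisfies
  \begin{equation}\label{eq:visited}
    \kappa\|z\|^2\le L,\qquad f(z)\ge f(0)\ge\varepsilon/2 .
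  \end{equation}
  In particular, $\|z\|\le1/(4d)$. Since $h<1/(4d)$, all queried points belong
  to $\mathcal A$. At the final point $z$, we have
  $\psi(z\pm he_i)\le\psi(z)+5\gamma$, that is,
  \begin{equation}\label{eq:touch}
    f(z\pm he_i)\le f(z)\exp(\pm2\kappa hz_i+6\gamma).
  \end{equation}

  \emph{2) The subgradient at the final point.} Let $s$ be the exponent
  in~\eqref{eq:touch}. By~\eqref{eq:visited},
  $(2\kappa hz_i)^2=4\gamma\kappa z_i^2\le4\gamma L$. Therefore
  \[
    s^2\le8\gamma L+72\gamma^2\le9\gamma L\le1 .
  \]
  Since $e^s\le1+s+s^2$ for $|s|\le1$, we get
  \[
    f(z\pm he_i)-f(z)\le f(z)\big[\pm2\kappa hz_i+15\gamma L\big].
  \]
  The point $z$ is interior to the domain of the convex function $f$, so $f$ has
  a subgradient $\chi$ at $z$. The left side above is at least $\pm h\chi_i$.
  Using both signs, we see that $\zeta\DEFINED\chi/f(z)-2\kappa z$ satisfies
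  \[
    |\zeta_i|\le\frac{15\gamma L}{h}=\frac{15}{64\sqrt d},
    \quad\text{and hence}\quad\|\zeta\|<\frac14 .
  \]

  \emph{3) The cut.} Let $\phi(y)\in\mathcal C$. Then $\|y-z\|\le2$, and
  $f(y)=\varepsilon/4\le f(z)/2$ by~\eqref{eq:visited}. Thus
  \begin{align*}
    -\frac12\ge\frac{f(y)-f(z)}{f(z)}
    &\ge\langle2\kappa z+\zeta,\,y-z\rangle\\
    &>2\kappa\langle z,y-z\rangle-\frac12 ,
  \end{align*}
  which gives $\langle z,y\rangle<\|z\|^2$. If $z\ne0$, then $w=z/\|z\|$
  satisfies~\eqref{eq:cut}. If $z=0$, no such $y$ exists, and any unit vector
  satisfies~\eqref{eq:cut}.
\end{proof}

\subsection{Testing a level}

\begin{proposition}\label{prop:test}
  Under~\eqref{eq:pre}, the learner can either find a point $a\in\mathcal A$
  with $F(a)\le v+\varepsilon$, or conclude correctly that $J^*>v-\varepsilon$,
  while incurring regret $O(d^{14}T^2L^{12}/\varepsilon)$.
\end{proposition}

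\begin{proof}
  We maintain an ellipsoid $\phi(\mathbb B)\supset\mathcal C$. Initially it is
  the ball $\sqrt d\,\mathbb B\supset\mathcal A$, whose volume is at most
  $(2\sqrt d)^d$. In each round we apply Lemma~\ref{lem:cut}. If it returns a
  point, we stop. If it returns $w$, let $\tau=1/(3d)$ and take as the new
  ellipsoid the image under $\phi$ of
  \[
    \Big\{y:\|y\|^2+\tau\big(\langle w,y\rangle+1\big)
    \big(\langle w,y\rangle-\tfrac1{2d}\big)\le1\Big\}.
  \]
  This set contains every $y\in\mathbb B$ with $\langle w,y\rangle\le1/(2d)$, so
  the new ellipsoid contains $\mathcal C$. Completing the square in
  $\langle w,y\rangle$ shows that the squared ratio of the new volume to the old
  one is at most
  \[
    \frac{\big(1+\frac\tau{2d}+\frac{\tau^2}4\big)^d}{1+\tau}
    \le\exp\Big(\frac\tau2+\frac{d\tau^2}4-\tau+\frac{\tau^2}2\Big)
    \le e^{-\tau/4}.
  \]
  Each round therefore multiplies the volume by at most $e^{-1/(24d)}$. If no
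  point is found in $\lceil48d^2L\rceil$ rounds, then
  \begin{equation}\label{eq:vol}
    \operatorname{vol}\mathcal C\le\big(2\sqrt d\,e^{-2L}\big)^d
    <(\varepsilon/m)^d,
  \end{equation}
  where we used $m\le2d$ and $\varepsilon\ge K^{-1/2}$.

  In that case we declare that $J^*>v-\varepsilon$. To see that this is correct,
  suppose $J^*\le v-\varepsilon$ and let $a^*$ minimize $F$. Since $F$ is convex
  with values in $[0,1]$, the set $\mathcal C$ contains
  $(1-\varepsilon)a^*+\varepsilon\mathcal A$. But
  $\operatorname{vol}\mathcal A=((m-1)!)^{-(T-1)}\ge m^{-d}$, which
  contradicts~\eqref{eq:vol}.

  There are $O(d^2L)$ rounds with $O(dL/\gamma)$ queries each. By
  Lemma~\ref{lem:query}, the regret is
  \[
    O\big(d^3L^2\,\Gamma/(\gamma^3\varepsilon)\big)
    =O\big(d^{14}T^2L^{12}/\varepsilon\big),
  \]
  as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

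Let $\varepsilon_0=\min\{1,\,d^7TL^6/\sqrt K\}$, so that
$\varepsilon_0\ge K^{-1/2}$. The algorithm is given below. It halts, wherever it
may be, when $K$ episodes have been played.
\begin{enumerate}
  \item Set $\underline v=0$ and $\bar v=1$, and choose any
    $\bar a\in\mathcal A$.
  \item Set $v=(\underline v+\bar v)/2$ and
    $\varepsilon=(\bar v-\underline v)/4$. If $\varepsilon<\varepsilon_0$, go to
    step~4.
  \item Run the test of Proposition~\ref{prop:test}. If it finds a point $a$,
    set $\bar a=a$ and $\bar v=v+\varepsilon$. Otherwise set
    $\underline v=v-\varepsilon$. Return to step~2.
  \item Call $\textsc{Eval}(\bar a,\varepsilon_0)$, and use the strategy that it
    returns in all remaining episodes.
\end{enumerate}

At most $K$ batches are started. By Lemma~\ref{lem:accurate}, all fits and
averages that the algorithm computes are accurate with probability at least
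$1-2Ke^{-2L}\ge1-\delta$. We work on this event. The regret bounds proved above
also hold for a call that is interrupted, because they count episodes by using
only the accuracy of earlier batches, and each episode contributes a non-negative
amount.

By induction, $\underline v\le J^*\le F(\bar a)\le\bar v$ at every visit to
step~2. Thus~\eqref{eq:pre} holds in step~3. Each test multiplies $\varepsilon$
by $3/4$. Tests take place only if $\varepsilon_0\le1/4$, and then their total
regret is
\[
  O\big(d^{14}T^2L^{12}/\varepsilon_0\big)=O\big(d^7TL^6\sqrt K\big).
\]
In step~4 we have $\Delta(\bar a)<4\varepsilon_0$. By
Proposition~\ref{prop:eval}, the call to $\textsc{Eval}$ has regret at most
$5\Gamma/\varepsilon_0\le5\Gamma\sqrt K$, and $\Gamma\le200d^3TL$ because
$T\le2d$. Each later episode has regret at most $5\varepsilon_0$, which adds at
most $5K\varepsilon_0\le5d^7TL^6\sqrt K$. This proves~\eqref{eq:main}.

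The computation consists of sorting the batches, bookkeeping for at most $K$
batches and queries, and $O(d^2L^2)$ ellipsoid updates. It is therefore
polynomial. \hfill$\square$

\section{Remarks on constraints and on the infinite horizon}

\subsection{Constraints on the use of actions}

In remote estimation, the expected power is often constrained, either at each
time or in total. Such constraints are linear in the marginals.

\begin{corollary}
  Let $\mathcal A'\subset\mathcal A$ be a known polytope of volume at least
  $\nu^d$, where $0<\nu\le1$. Let $J'$ be the least cost of a strategy with
  marginals in $\mathcal A'$, and replace $L$ by $\ln(8dK/(\delta\nu))$. Under
  \textup{(P)}, the learner can ensure that, with probability at least
  $1-\delta$, both
  \[
    \sum_{k=1}^K\big[J(\VEC g^k)-J'\big]^+\quad\text{and}\quad
    \sum_{k=1}^K\min_{a\in\mathcal A'}\|a(\VEC g^k)-a\|_1
  \]
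  are $O(d^7TL^6\sqrt K)$.
\end{corollary}

\begin{proof}
  By Proposition~\ref{prop:convex}, $J'=\min_{\mathcal A'}F$. Run the algorithm
  on $\mathcal A'$, and put $\Delta=F-J'$. Inequality~\eqref{eq:vol} now holds
  with $\nu$ in place of $1/m$. By~\eqref{eq:depth}, an episode of depth $j$
  contributes at most $\Delta(a)+\eta(2T)^j$ to either sum. An episode after the
  final call contributes at most $5\varepsilon_0$. These are the quantities that
  were summed in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Discounted cost}

Consider a time-homogeneous model that satisfies (S1)--(S3), with
$0\le c\le1$ and cost $(1-\beta)\EXP\sum_{t\ge1}\beta^{t-1}c(X_t,U_t)$, where
$0<\beta<1$. Suppose that the learner may restart the system from $\mu$. For
$K\ge2$, truncate the model at $T=1+\lceil(1-\beta)^{-1}\ln K\rceil$ with zero
terminal cost. The truncated model satisfies~\eqref{eq:scale} and (S1)--(S3), and
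truncation lowers the cost of each strategy by at most $\beta^{T-1}\le1/K$.
Hence the discounted regret over $K$ episodes exceeds the
bound~\eqref{eq:main} by at most~$1$.

\section{Examples: power allocation and admission control}\label{sec:examples}

\subsection{Power allocation in remote estimation}

We take the model of~\cite{CM} with $m$ power levels. The state is the
estimation error $E_t\in\reals$, which the sensor knows because packets are
acknowledged. A packet sent at level $u$ arrives with probability $q(u)$. If it
arrives, then $E_{t+1}=W_t$. Otherwise $E_{t+1}=\alpha E_t+W_t$. The noise $W_t$
is i.i.d.\ and independent of the channel. The per-step cost is
\[
  c(e,u)=\omega(u)+(1-q(u))\,\ell(e),
\]
where $\omega$ is the cost of power and $\ell$ is the distortion. There is no
terminal cost.

\begin{corollary}
  Suppose that $q$ is increasing, $\ell$ is even and quasi-convex, $W_t$ has an
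  even and unimodal density, and $0\le c\le1$. Without knowing $q$, $\omega$,
  $\ell$, or the density, the sensor can achieve regret
  $O(d^7T^2L^6\sqrt K)$ with probability at least $1-\delta$. The bound is
  uniform over these unknowns and over $\alpha\in\reals$.
\end{corollary}

\begin{proof}
  With the score $|e|$, we have
  \[
    S_t(y|e;u)=q(u)\PR(|W_t|>y)+(1-q(u))G_y(e),
  \]
  where $G_y(e)=\PR(|\alpha e+W_t|>y)$. An even unimodal density gives less mass
  to an interval of fixed length as its center moves away from zero. Hence $G_y$
  is even and quasi-convex. Since $1-q(u)\ge0$ and $q(i+1)-q(i)\ge0$, conditions
  (S1)--(S3) follow, as in~\cite[Claim~1]{CM}. Now apply
  Theorem~\ref{thm:main} to the costs $c/T$.
\end{proof}

\subsection{Admission control}

Let $X_t\ge0$ be the workload of a server, with $X_1=0$ and $\sigma(x)=x$. At
each time a job of unit size is admitted ($u=1$) or rejected ($u=2$), and
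\[
  X_{t+1}=\big(X_t+\IND\{U_t=1\}-W_t\big)^+ .
\]
The service amounts $W_t\ge0$ are independent, with arbitrary unknown laws. There
is a non-negative, increasing, convex holding cost $\ell(X_t)$ at each time
$t\le T$, and a fixed penalty for rejection. Condition (S3) fails in general. For
example, if $W_t=0$, the difference in (S3) is $\IND\{y-1<x\le y\}$.

Nevertheless (P) holds, by the usual induction for admission control. Let
$\mathcal V$ be the class of increasing functions $V$ for which $V(x+1)-V(x)$ is
increasing. It contains $\ell$. If $V^\lambda_{t+1}\in\mathcal V$, then
$x\mapsto V^\lambda_{t+1}(x^+)$ has both properties on $\reals$, and so
$G(x)=\EXP V^\lambda_{t+1}((x-W_t)^+)$ is in $\mathcal V$. Let
$D(x)=G(x+1)-G(x)$, and let $b$ be the penalty plus $\pi_{t,1}$. It is optimal to
reject exactly when $D(x)>b$, which is a monotone rule. Up to a constant,
$V^\lambda_t=\ell+G+\min\{D,b\}$. This function is increasing, and its unit
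increment
\[
  \ell(x+1)-\ell(x)+(D(x)-b)^++\min\{D(x+1),b\}
\]
is increasing as well. This completes the induction.

Since $X_t\le t$, we may restrict the state at time $t$ to $[0,t]$ and scale the
costs. Theorem~\ref{thm:main} then applies, uniformly over the service laws.

\subsection{Some comments on the conditions}

Condition (P) does not restrict the shape of the value function. Given bounded
measurable functions $\Phi_t$, add
$\Phi_t(x)-\int\Phi_{t+1}(y)\,p_t(dy|x;u)$ to $c_t(x,u)$ and add $\Phi_T$ to
$c_T$. This adds $\Phi_t$ to $V^\lambda_t$ and changes no minimizer, so (P) is
preserved. Thus the value function need not be monotone, continuous, or even a
function of the score. The algorithm is unaffected because it estimates neither
the value function nor the transition law.

On the other hand, (P) cannot be replaced by its special case $\lambda=0$. The
models in the second part of Theorem~\ref{thm:lower} have even and quasi-convex
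value functions and optimal strategies, and among the conditions of~\cite{CM}
they violate only (C5). The polynomial bound is therefore a consequence of the
hypotheses of the structural theorem, and does not follow from its conclusion.

\section{Conclusion}

We have shown that an MDP whose optimal strategy is monotone for every price can
be learned online with square-root regret, at a cost that is polynomial in the
horizon and the number of actions and does not depend on the state space. Hence
any proof of monotonicity that is indifferent to time-varying action costs also
yields a learning guarantee.

The degree of the polynomial in~\eqref{eq:main} is large, and we do not claim
that the algorithm is practical as it stands. The optimal dependence on $m$ and
$T$ remains open. We have also assumed bounded costs, finitely many actions, and
restarts. It would be interesting to know whether the same rate holds for the
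average cost along a single trajectory.

\appendices

\section{Proof of Proposition~\ref{prop:classical}}\label{app:classical}

Fix a price and suppose that $V^\lambda_{t+1}$ is monotone, which is true for
$t+1=T$. Each set $\{V^\lambda_{t+1}>s\}$ is empty, is all of $\ALPHABET X$, or
has the form $\{\sigma>y\}$ or $\{\sigma\ge y\}$. Sets of the last form are
decreasing limits of sets of the form $\{\sigma>y'\}$. Hence the transition
probabilities of all these sets have the properties stated for $S_t$ in (S1) and
(S3). Integrating over $s$ and adding $c_t$, we find that $Q^\lambda_t(\cdot,u)$
is monotone by (S1), and that $D^\lambda_{t,i}$ is monotone by (S2) and (S3).

The first fact implies that $V^\lambda_t$ is monotone, which continues the
induction. Note that this part uses only (S1). The second fact implies that if
an action is at least as good as every smaller action at $x$, then the same is
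true at each $x'$ with $\sigma(x')\ge\sigma(x)$. Thus the largest minimizer
in~\eqref{eq:V} is monotone. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following fact from~\cite[Theorem~5.1 and its proof]{Auer}. Let
$K\ge M\ge2$ and $\varepsilon=\frac14\sqrt{M/K}$. Consider an $M$-armed bandit
with Bernoulli losses, in which one arm has mean $\frac12-\varepsilon$ and all
others have mean $\frac12$. For every algorithm, there is a choice of the good
arm for which the expected regret over $K$ rounds is at least $\sqrt{MK}/20$. In
both parts below, $Y$ is a Bernoulli variable whose mean is the total cost.

1) Take $M=m$ and a single state. Let
$c_1(u)=\frac12-\varepsilon\IND\{u=u^*\}$, and let all other costs be zero.
Conditions (S1)--(S3) are trivial, and the problem is the bandit above.

2) Take $M=m^{T-1}$. Since $K\ge M^3$, we have $\varepsilon\le1/(4M)$. Let
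$\ALPHABET X=\mathbb Z$, $X_1=0$, and
\[
  X_{t+1}=\pm\big(m|X_t|+U_t-1\big),
\]
with independent fair signs. Then $U_1-1,\dots,U_{T-1}-1$ are the base-$m$ digits
of $|X_T|$. Fix $x^*\in\{0,\dots,M-1\}$, and let $u^*_1,\dots,u^*_{T-1}$ be the
actions that lead to $|X_T|=x^*$. Define
\begin{align*}
  c_t(x,u)&=\frac{(m-u)\,m^{T-1-t}}{4M},\\
  c_T(x)&=\frac{M+1+\min\{|x|,M\}}{4M}-\varepsilon\IND\{|x|=x^*\}.
\end{align*}
These costs are non-negative, and their suprema add up to $3/4$. The function
$c_T$ is even and quasi-convex because $\varepsilon\le1/(4M)$. The other costs do
not depend on $x$, and $|X_{t+1}|$ is increasing in $|X_t|$. Hence (S1) and (S2)
hold. By Appendix~\ref{app:classical}, the value functions are even and
quasi-convex.

Consider a state $x$ at time $t$. If $|x|\ge m^{t-1}$, then $|X_T|\ge M$ whatever
is done, so the terminal cost is fixed and action $m$ is optimal. If
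$|x|<m^{t-1}$, then $|X_T|<M$ whatever is done. Raising $U_s$ by one then lowers
$c_s$ by $m^{T-1-s}/(4M)$ and raises the first term of $c_T$ by the same amount.
So the remaining cost depends on the actions only through
$-\varepsilon\IND\{|X_T|=x^*\}$, and $u^*_t$ is optimal. Thus
\[
  g_t(x)=\begin{cases}u^*_t,&\text{if }|x|<m^{t-1},\\
  m,&\text{otherwise}\end{cases}
\]
is optimal at every state and time, and it is even and quasi-convex.

From $X_1=0$, the total cost is $\frac12-\varepsilon\IND\{|X_T|=x^*\}$. The
dynamics do not depend on $x^*$. An episode is therefore one pull of the arm
$|X_T|$ in the bandit above, and the bound follows. \hfill$\square$

\end{document}
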